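# Entropy and probability distribution estimation of sample maximum beyond the sample size

Claude

*Autonomous unpublished manuscript*

## Abstract

Without a model, the distribution $F^m$ of the maximum of $m$ future observations can be estimated from $n$ past ones only if $m=o(n)$. For longer forecast periods, $F$ is normally assumed to be attracted to an extreme value distribution. This study shows that a much weaker property makes extrapolation possible. The partial limit laws of the normalized maxima form a dynamical system under $G\mapsto G^{e^t}$, in which an extreme value limit is a fixed point. Let $h(F)$ be its topological entropy. We prove that, when $m/n\to r$, the minimax Kullback–Leibler risk over the distributions with $h(F)\le h$ is exactly $h\log(1+r)$. The loss is taken at finite resolution and is averaged over ranges of sample sizes that may widen arbitrarily slowly.

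One explicit estimator attains this value for every $h$. It is therefore consistent, in the averaged sense, for every tail of zero entropy. This covers each maximum domain of attraction with index above $-1/2$, with no second-order condition. It also covers max-semistable laws, almost periodic tails and tails whose index never settles. Neither the averaging nor the boundedness of $m/n$ can be removed, even in the Gumbel domain.

## 1 Introduction

Flood defences, reinsurance treaties and corrosion allowances are designed against the largest value in a forecast period. That period is often as long as the available record, as when a century of annual peak flows is used to plan for the next century.

Let $X_1,X_2,\dots$ be independent with distribution function $F$, which may have atoms. The problem is to estimate the sample maximum distribution (SMD) $F^m$ from $X_1,\dots,X_n$, where $m=m_n\ge1$. Unless stated otherwise,
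$$m/n\to r\in(0,\infty).$$

Moriyama (2021) compared two estimators for $m=o(n)$. The parametric estimator (PE) fits a generalized extreme value distribution (GEV), and the nonparametric estimator (NE) is the $m$th power of a kernel distribution estimator. That paper asks how to combine their strengths, and how to treat max-semistable and wider classes, where PE breaks down. Mixtures of PE and NE were examined numerically in Moriyama (2022). When $m\asymp n$ some assumption is unavoidable, since no estimator is then consistent over all distributions (Novak 2010). We determine how much has to be assumed.

In place of convergence of the normalized maxima, we require only their stochastic compactness (see de Haan and Ridder 1979) and a one-sided bound on the scale.

**Assumption 1.** There are constants $a_n>0$ and $b_n$ with the following properties.

(a) Every subsequence of $F^n(a_nx+b_n)$ has a further subsequence converging weakly to a nondegenerate distribution function.

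(b) For some $C<\infty$ and $\theta<1/2$, we have $a_j/a_n\le C(n/j)^\theta$ whenever $j\le n$.

Let $\Omega(F)$ be the set of limits in (a), where laws differing by location and scale are identified. It is a compact metrizable space, and
$$S_t:\ G\mapsto G^{e^t}\qquad(t\in\mathbb R)$$
is a continuous flow on it (see the Appendices). The **tail entropy** $h(F)$ is the topological entropy of $S_1$. It is the exponential growth rate of the number of distinguishable shapes that the far tail takes over long stretches of $\log n$.

**Remark 1.** The following distributions satisfy Assumption 1 and have $h(F)=0$.

1. All $F$ in a maximum domain of attraction (MDA) with index $\gamma>-1/2$. Here $\Omega(F)$ is one point, and (b) is Potter's bound. This includes the Hall, Weibull and bounded classes of Moriyama (2021).
2. All $F$ attracted to a max-semistable law with index $\gamma>-1/2$ (Grinevich 1993). Here $\Omega(F)$ is a periodic orbit. Examples are the geometric and St. Petersburg distributions and $1-F(x)=e^{-x-\sin x}$.
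3. Tails $1-F(x)\sim x^{-\alpha}\ell(x)\nu(\log x)$, with $\alpha>0$, $\ell$ slowly varying, $\nu$ Bohr almost periodic and $\inf\nu>0$. The limits are $\exp\{-x^{-\alpha}\nu^*(\log x)\}$, where $\nu^*$ is a uniform limit of translates of $\nu$. The flow translates $\nu^*$, which is an isometry.
4. Tails for which $V(t)=F^{\leftarrow}(\exp(-e^{-t}))$ satisfies $V''/V'=\gamma(t)$, with $\gamma$ bounded, $\inf\gamma>-1/2$ and $\gamma'(t)\to0$. The index need not converge, but $\Omega(F)$ consists of fixed points.

Positive entropy arises from irregular hazard rates. Let $1-F(k)=p_1\cdots p_k$ on the integers, where $p_j$ takes two values $p,q\in(0,1)$ and every finite pattern occurs. The flow is then a suspension of the full shift, and $h(F)$ is the root of $p^h+q^h=1$.

We next define the risk. A *gauge* is a finite family $\phi=(\phi_1,\dots,\phi_J)$ of continuous, strictly positive functions on $[-\infty,\infty]$ with sum one. It describes an instrument that reports $j$ with probability $\phi_j(x)$ when the true value is $x$. For laws $P,Q$ put
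$$P\phi=\int\phi\,dP,\qquad D_\phi(P\|Q)=\mathrm{KL}(P\phi\,\|\,Q\phi).$$
The supremum of $D_\phi$ over all gauges is the Kullback–Leibler divergence.

Fix integers $2\le N_1<N_2<\cdots$ with $N_{i+1}/N_i\to\infty$, however slowly. Put
$$I_i=\{n:N_i\le n<N_{i+1}\},\qquad T_i=\sum_{n\in I_i}\frac1n,\qquad \mathrm{Av}_i\,y_n=\frac1{T_i}\sum_{n\in I_i}\frac{y_n}{n}.$$
The risk of a sequence of estimated distribution functions $\widehat G_n$ is
$$\mathcal R(\widehat G,F)=\sup_\phi\ \limsup_{i\to\infty}\ \mathrm{Av}_i\,\mathbb E\,D_\phi\big(F^m(a_n\cdot+b_n)\,\big\|\,\widehat G_n(a_n\cdot+b_n)\big).$$
Taking the supremum last ignores details finer than every fixed fraction of $a_n$, about which Assumption 1 says nothing. By Lemma 5 below, $\mathcal R$ does not depend on the choice of $a_n,b_n$.

**Theorem 1.** *Let $\mathcal F_h$ be the class of all $F$ that satisfy Assumption 1 and have $h(F)\le h$. For every $h\in[0,\infty)$,*
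$$\inf_{\widehat G}\ \sup_{F\in\mathcal F_h}\ \mathcal R(\widehat G,F)=h\log(1+r).$$
*One estimator attains the infimum for all $h$ simultaneously.*

For a regular model with $d$ parameters, the corresponding cost of predicting a future sample is $(d/2)\log(1+r)$ (compare Clarke and Barron 1990). Here the tail entropy takes the place of $d/2$, although even $\mathcal F_0$ is infinite-dimensional.

Existing guarantees for $m\asymp n$ rest on a specified limiting form of the tail. Usually this is an extreme value limit with a second-order condition (de Haan and Ferreira 2006; Engelke, Gnecco and Sabourin 2026). De Valk (2016) uses a different limit relation to reach more distant quantiles. Inference for max-semistable laws was developed by Canto e Castro and Dias (2009) and Canto e Castro, Dias and Temido (2011), and such laws arise in the autoregressive models of Kern and Sterk (2026). To our knowledge, the estimation of extremes has not been related to dynamical entropy before.

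Several ingredients come from elsewhere. The renormalization view of extreme value limits appears in Bertin and Györgyi (2010), and averaging a scaling flow over scales is standard in fractal geometry (Hochman 2010). Hall and Weissman (1997) calibrate tail estimators on smaller resamples. Forecasting from past analogues goes back to Lorenz (1969) and, for stationary processes, to Ornstein (1978). We also use the follow-the-leader inequality of sequential prediction (Cesa-Bianchi and Lugosi 2006).

Section 2 gives the estimator and the upper bound. Section 3 gives the lower bound and shows that the form of Theorem 1 cannot be relaxed. Section 4 is a discussion, and the proofs are in the Appendices.

## 2 Analogue-type estimation of SMD

The data contain many smaller copies of the forecasting problem whose outcomes are known. Our estimator uses those copies whose upper order statistics resemble the present ones.

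For a sample of size $j$ with order statistics $X_{(1)}\ge X_{(2)}\ge\cdots$, put $d_k=2^{-k}(X_{(1)}-X_{(k+1)})$ for $1\le k<\sqrt j$, and $d_k=0$ otherwise. Define its location, scale and *configuration* by
$$B=X_{(1)},\qquad A=\sum_k d_k,\qquad Z=(d_k/A)_{k\ge1}\in[0,1]^{\mathbb N},$$
where $A$ is replaced by 1 if the sum vanishes. Write $(A_n,B_n,Z_n)$ for these statistics of $X_1,\dots,X_n$.

Let $\ell_i$ be the largest integer $\ell\ge1$ with $\ell^\ell\le\max(1,T_i^{1/4})$. Divide $[0,1]^{\mathbb N}$ into *cells* by cutting each of the first $\ell_i$ coordinates into $\ell_i$ equal intervals. For $n\in I_i$, the analogue estimator (AE) is constructed as follows.

1. For each $j\ge N_i$ with $j+m_j\le n$, cut the sample into $M_j=\lfloor n/(j+m_j)\rfloor$ disjoint blocks of length $j+m_j$. Give each block the weight $1/(jM_j)$.
2. In each block, compute $(A,B,Z)$ from the first $j$ observations. Record $Y=(\text{maximum of the last }m_j\text{ observations}-B)/A$.
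3. Keep the blocks whose $Z$ lies in the same cell as $Z_n$. Let $\widehat Q_n$ be the weighted empirical distribution of their values $Y$, together with the point 0 at weight one.
4. Set $\widehat G_n^{\rm AE}(x)=\widehat Q_n((x-B_n)/A_n)$.

AE uses no tail index, period, normalizing constant or entropy. Put $P_n=F^m(A_n\cdot+B_n)$, which is the target of $\widehat Q_n$. The first result compares AE with every forecast made continuously from the configuration.

**Proposition 1.** *Let $F$ be arbitrary, let $\phi$ be a gauge, and let $q$ be a continuous map from $[0,1]^{\mathbb N}$ to the strictly positive probability vectors in $\mathbb R^J$. Then*
$$\limsup_i\ \mathrm{Av}_i\,\mathbb E\big[D_\phi(P_n\|\widehat Q_n)-\mathrm{KL}(P_n\phi\,\|\,q(Z_n))\big]\le0 .$$

The main step is to show that the best such forecast loses no more than the entropy produced by the flow between $\log n$ and $\log(n+m)$.

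**Theorem 2.** *Under Assumption 1, $\mathcal R(\widehat G^{\rm AE},F)\le h(F)\log(1+r)$.*

The bound transfers to the usual distances. Let $\|\cdot\|$ denote the supremum norm.

**Corollary 1.** *Suppose Assumption 1 holds. Let $\rho_n$ be the Lévy distance between $\widehat G_n^{\rm AE}(a_n\cdot+b_n)$ and $F^m(a_n\cdot+b_n)$. Then*
$$\limsup_i\ \mathrm{Av}_i\,\mathbb E\rho_n^2\le\tfrac12\,h(F)\log(1+r).$$
*If all laws in $\Omega(F)$ are continuous, the same holds with $\rho_n=\|\widehat G_n^{\rm AE}-F^m\|$.*

**Remark 2.** The squared supremum norm dominates the pointwise and the scaled integrated squared errors used by Moriyama (2021). For small $r$ the bound is about $h(F)m/(2n)$, which is the order of the variance of NE. For $h(F)=0$ it vanishes at every $r$. In that case, with $N_i=i!$, the error tends to zero in probability along a set of sample sizes of logarithmic density one.

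## 3 Comparative study: limits on all SMD estimators

The next theorem shows that no estimator improves on AE in the worst case. Together with Theorem 2 it proves Theorem 1.

**Theorem 3.** *Let $h>0$. Let $\mathcal F_h^c$ consist of those $F\in\mathcal F_h$ that have a density and only continuous partial limits. For every estimator $\widehat G$,*
$$\sup_{F\in\mathcal F^c_h}\mathcal R(\widehat G,F)\ge h\log(1+r)$$
*and*
$$\sup_{F\in\mathcal F^c_h}\ \limsup_i\ \mathrm{Av}_i\,\mathbb E\|\widehat G_n-F^m\|^2\ge c_r\min\{1,h\log(1+r)\}.$$
*Here $c_r>0$ depends only on $r$, and it can be taken the same for all $r\ge1$.*

Thus SMD can be estimated consistently on $\mathcal F_h^c$ if and only if $h=0$. For $r\ge1$, the minimax squared supremum error has order $\min\{1,h\log(1+r)\}$. Novak's impossibility result persists at arbitrarily small positive entropy.

The two restrictions in the formulation of Theorem 1 are necessary already in the classical setting.

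**Theorem 4.** *In each of the following cases, no estimator satisfies $\mathrm{Av}_i\,\mathbb E\|\widehat G_n-F^m\|^2\to0$ for all $F$ in the Gumbel MDA.*

*(i) $m/n\to\infty$.*

*(ii) $m/n\to r\in(0,\infty)$, but the averages are taken over ranges with $\sup_iN_{i+1}/N_i<\infty$.*

Case (ii) includes ordinary consistency, where $N_i=i$. An extreme value limit by itself therefore gives averaged consistency for bounded $m/n$ and no more. The whole of $\mathcal F_0$ gives the same.

**Remark 3.** Assumption 1(b) cannot be dropped. The uniform distribution on $[0,\beta]$ satisfies (a) with $a_n=1/n$ and has a single partial limit. If $\beta$ is drawn uniformly from $[1,2]$, the posterior law of $n(\beta-B_n)/B_n$ tends to the standard exponential. The position of SMD then remains uncertain on its own scale, so the Bayes risk stays away from zero.

## 4 Conclusion and Discussion

We have found the exact minimax cost of estimating SMD when the forecast period is proportional to the sample size. The cost is the entropy of the flow of partial limits multiplied by $\log(1+m/n)$. Extreme value theory treats the fixed points of this flow and max-semistable theory treats its periodic orbits. AE handles both, and every other flow of zero entropy, without being told which case holds.

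The results are asymptotic for each fixed $F$. We claim no speed of convergence, and AE is designed for the proof rather than for short records. Its cells refine very slowly, and we have not studied it numerically.

The value $h\log(1+r)$ is a worst case, and a particular tail may be easier than its entropy suggests. The proof already allows $h(F)$ to be replaced by the largest Kolmogorov–Sinai entropy among the invariant measures that the tail generates. The exact risk when Assumption 1(b) fails, and the extension to dependent observations, remain open.

## Appendices: on the flow of partial limits

Below, $C$ denotes finite constants that may change, $H$ is Shannon entropy, and $\tau=\log(1+r)$. We may assume $\theta>0$.

Let $\Lambda,\Lambda_1,\Lambda_2,\dots$ be independent standard Gumbel variables. Represent a distribution function $G$ by the nondecreasing function $v(s)=G^{\leftarrow}(\exp(-e^{-s}))$, and write $v^t=v(t+\cdot)$. Then $v(\Lambda)$ has law $G$, and $v^t$ represents $G^{e^t}$. Weak convergence of laws is convergence of these functions at continuity points. Compact families are locally uniformly bounded, and $(t,v)\mapsto v^t$ is continuous. Let $V$ represent $F$, so that we may take $X_l=V(\Lambda_l)$.

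The limits in Assumption 1(a) form a compact set of nonconstant functions. Hence there is $t_1>0$ such that the continuous functionals
$$b(v)=\int_{-t_1-1}^{-t_1}v(s)\,ds,\qquad a(v)=\int_{t_1}^{t_1+1}v(s)\,ds-b(v)$$
satisfy $a>0$ on that set. The standardization $v^*=(v-b(v))/a(v)$ is unaffected by changes of location and scale.

Since $t-\log\lfloor e^t\rfloor\to0$, the function $V_t=(V^t)^*$ is defined for all $t\ge t_0$, for some $t_0$. The closure $\mathcal O$ of $\{V_t:t\ge t_0\}$ is compact. The limit points of $V_t$ as $t\to\infty$ are the standardized partial limits, and we identify $\Omega=\Omega(F)$ with this set. Other choices of $t_1$, $a_n$ or $b_n$ give conjugate flows. With $n=\lfloor e^t\rfloor$,
$$a(V^t)\asymp a_n,\qquad b(V^t)-b_n=O(a_n).\tag{1}$$

**Lemma 1.** *The formula $S_sv=(v^s)^*$ defines a continuous flow on $\Omega$ and a continuous semiflow on $\mathcal O$, with $S_sV_t=V_{t+s}$. Moreover,*
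$$|V_t(-s)|\le Ce^{\theta s}\quad(0\le s\le t-t_0),\qquad |v(-s)|+a(v^{-s})\le Ce^{\theta s}\quad(v\in\Omega,\ s\ge0).\tag{2}$$

For $v\in\Omega$ we define a limit experiment. Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit Poisson process, independent of $\Lambda$, and put $x_k=v(-\log\Gamma_k)$ and
$$B=x_1,\quad A=\sum_{k\ge1}2^{-k}(x_1-x_{k+1}),\quad Z=\Big(\frac{x_1-x_{k+1}}{2^kA}\Big)_{k\ge1},\quad Y=\frac{v(\log r+\Lambda)-B}{A}.$$
For a gauge $\phi$, put $p=\mathbb E[\phi(Y)\mid v,\Gamma]$.

**Lemma 2.** *Almost surely $0<A<\infty$, and $(A,B)$ is a measurable function of $(v,Z)$. Hence $p$ is a function of $(v,Z)$.*

**Lemma 3.** *The statistics $(A_n,B_n,Z_n)$ can be realized together with $\Gamma$ so that the following holds. Along any sequence $n\to\infty$ with $V_{\log n}\to v$, almost surely*
$$\Big(\frac{A_n}{a(V^{\log n})},\ \frac{B_n-b(V^{\log n})}{a(V^{\log n})},\ Z_n,\ P_n\phi\Big)\to(A,B,Z,p).$$

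The next lemma is where entropy enters.

**Lemma 4.** *Let $v$ be drawn, independently of $\Gamma$ and $\Lambda$, from an $S$-invariant probability measure $\mu$ on $\Omega$. Then*
$$\mathbb E\,\mathrm{KL}\big(p\,\|\,\mathbb E[p\mid Z]\big)\le\tau\,h(F).$$

**Lemma 5.** *Let $\phi$ be a gauge, $\mathcal K$ a compact set of increasing affine maps, and $\varepsilon>0$. There is a gauge $\psi$ such that $D_{\phi\circ g}(P\|Q)\le D_\psi(P\|Q)+\varepsilon$ for all $g\in\mathcal K$ and all laws $P,Q$.*

We use the following standard facts (Abramov 1959; Walters 1982). For a continuous flow on a compact metric space, an invariant probability $\mu$ and $\tau>0$, the Kolmogorov–Sinai entropy satisfies
$$h_\mu(S_\tau)=\tau h_\mu(S_1)\le\tau h_{\rm top}(S_1).$$
Topological entropy does not increase on passing to a subsystem or a factor. The suspension of the full two-symbol shift with constant roof $\Delta$ has entropy $(\log2)/\Delta$.

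## Appendices: Proofs

**Proof of Lemma 1**

Let $V_{t_j}\to v$ with $t_j\to\infty$, and fix $s\in\mathbb R$. Along a subsequence, $V_{t_j+s}\to v'\in\Omega$. Passing to the limit in
$$(V_{t_j})^s=a\big((V_{t_j})^s\big)V_{t_j+s}+b\big((V_{t_j})^s\big)$$
gives $v^s=a(v^s)v'+b(v^s)$. Since $v^s$ is nonconstant, $a(v^s)>0$ and $(v^s)^*=v'\in\Omega$. The flow property and continuity follow from those of the shift.

Compactness of $\mathcal O$ gives $|V_t(0)|\le C$ and $V(u)-V(u-1)\le Ca(V^u)$ for $t,u\ge t_0$. Assumption 1(b) and (1) give $a(V^u)\le Ce^{\theta(t-u)}a(V^t)$ for $t_0\le u\le t$. Summing over $u=t,t-1,\dots,t-\lfloor s\rfloor$ proves the first bound in (2). The second follows by taking limits. ∎

**Proof of Lemma 2**

By (2) and $\Gamma_k\sim k$, $A$ is finite. Put $f(y)=v(-\log y)$ and $\sigma_K=a(v^{-\log K})$. For a sequence $y_k$ write $E_K(y)=K^{-1}\sum_{K<k\le2K}y_k$, and let $E_K(f)$ be this mean of $f(k)$.

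Fix $\kappa\in(1/2,1-\theta)$ and let $d=\lceil K^\kappa\rceil$. Almost surely, for all large $K$, we have $|\Gamma_k-k|\le d$ for $k\le2K$. Since $f$ is nonincreasing, telescoping gives
$$|E_K(x)-E_K(f)|\le\frac1K\sum_{K<k\le2K}\{f(k-d)-f(k+d)\}\le\frac{2d}{K}\{f(K/2)-f(3K)\}\le CK^{\kappa-1}\sigma_K.\tag{3}$$
The last step holds because $S_{-\log K}v$ lies in the compact set $\Omega$.

Fix an integer $D\ge2e^{2t_1+2}$. By the definition of $a$,
$$E_K(f)-E_{DK}(f)\ge f(2K)-f(DK)\ge a\big(v^{-\log(2K)-t_1-1}\big).$$
The right side and $\sigma_{DK}$ are both of order $\sigma_K$, because $w\mapsto a(w^u)$ is continuous and positive on $\Omega$ for each $u$. Hence (3) yields
$$\frac{E_K(x)-E_{DK}(x)}{E_K(f)-E_{DK}(f)}\to1 .$$
In particular the $x_k$ are not all equal, so $A>0$.

The numbers $z_k=(x_k-B)/A$ are determined by $Z$, and
$$A=\lim_K\frac{E_K(f)-E_{DK}(f)}{E_K(z)-E_{DK}(z)}.$$
By (2), the right side of (3) is $O(K^{\kappa-1+\theta})\to0$. Therefore $B=\lim_K\{E_K(f)-A\,E_K(z)\}$. ∎

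**Proof of Lemma 3**

Write $\Gamma_k=e_1+\dots+e_k$. By Rényi's representation of exponential order statistics, we may take
$$X_{(k)}=V(\log n-\log\Gamma_{k,n}),\qquad \Gamma_{k,n}=\sum_{l\le k}\frac{n\,e_l}{n-l+1}.$$
The standardized order statistics are $V_{\log n}(-\log\Gamma_{k,n})$. They converge almost surely to $x_k$, since $-\log\Gamma_k$ is almost surely a continuity point of $v$.

For large $n$ and all $k\le\sqrt n+1$, we have $\Gamma_{k,n}\le2\Gamma_k\le ne^{-t_0}$. By (2), the $k$th standardized order statistic is then at least $-C(1+\Gamma_k)^\theta$. It is also at most the first one. Dominated convergence in the series defining $A_n$, together with $A>0$, gives convergence of the first three coordinates.

The standardized future maximum has the law of $V_{\log n}(\log(m/n)+\Lambda)$, which converges almost surely to $v(\log r+\Lambda)$. Bounded convergence in $\Lambda$ gives $P_n\phi\to p$. ∎

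**Proof of Lemma 4**

Let $R$ be the reading of the gauge, so that $R=j$ with conditional probability $\phi_j(Y)$. By Lemma 2, $p$ is the conditional law of $R$ given $(v,Z)$. The quantity to be bounded is therefore $H(R\mid Z)-H(R\mid Z,v)$.

By martingale convergence, this is the limit of $H(R\mid Z)-H(R\mid Z,\xi)$ along refining finite-valued Borel functions $\xi=\xi(v)$ that generate the Borel sets of $\Omega$. By the symmetry of conditional mutual information, it suffices to prove that, for every such $\xi$,
$$H(\xi\mid Z)-H(\xi\mid Z,R)\le\tau h(F).\tag{4}$$

Take a Poisson process of points $(u,g)$ with Lebesgue intensity on $(0,\infty)^2$, independent of $v$. Regard each point as an observation $v(-\log g)$ made at time $u$. List the points with $u\le e^t$ in increasing order of $g$. Let $O_t$ consist of the configuration of their values and the list of their relative times $ue^{-t}$.

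The points with $u\le1$ realize $\Gamma$ and $Z$. The largest value with $1<u\le1+r$ realizes $v(\log r+\Lambda)$. We need three properties.

- The configuration determines the values up to location and scale, and the times show which of them had arrived earlier. Hence $O_s$ is a function of $O_t$ for $s\le t$, and $Y$ is a function of $O_\tau$.
- The times in $O_0$ are independent uniform variables, independent of $(v,Z)$.
- The map $(u,g)\mapsto(e^{-t}u,e^tg)$ preserves Lebesgue measure, and $v(-\log g)=v^t(-\log(e^tg))$. Since $\mu$ is invariant, the process $(S_tv,O_t)$ is stationary.

The second property gives $H(\xi\mid Z)=H(\xi\mid O_0)$. By the first, $R$ is obtained from $O_\tau$ by independent randomization, so
$$H(\xi\mid Z,R)\ge H(\xi\mid O_\tau,R)=H(\xi\mid O_\tau).$$
Thus the left side of (4) is at most $\delta=H(\xi\mid O_0)-H(\xi\mid O_\tau)$.

Put $\xi_j=\xi(S_{j\tau}v)$ and $\Xi=(\xi_0,\dots,\xi_{L-1})$. For $0\le j<L$, the chain rule and stationarity give
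$$H(\Xi\mid O_{j\tau})-H(\Xi\mid O_{(j+1)\tau})=\delta+\big\{H(\Xi\mid\xi_j,O_{j\tau})-H(\Xi\mid\xi_j,O_{(j+1)\tau})\big\}\ge\delta .$$
The sum over $j$ telescopes, so $L\delta\le H(\Xi)$. Letting $L\to\infty$ gives $\delta\le h_\mu(S_\tau)\le\tau h(F)$. ∎

**Proof of Lemma 5**

The functions $\phi\circ g$, $g\in\mathcal K$, are equicontinuous on $[-\infty,\infty]$. Take a continuous partition of unity $\chi_1,\dots,\chi_L$ on this space with small supports, and points $y_l$ in those supports. Put
$$\psi_l=(1-\delta)\chi_l+\delta/L,\qquad \widetilde\phi=\sum_l\phi(g(y_l))\,\psi_l .$$
The data processing inequality gives $D_{\widetilde\phi}\le D_\psi$.

If the supports and $\delta$ are small, then $\widetilde\phi$ is uniformly close to $\phi\circ g$ for all $g\in\mathcal K$. All coordinates of both are at least $\min\phi>0$, and KL is uniformly continuous on such probability vectors. ∎

**Proof of Proposition 1**

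For a nonnegative vector $u$, put $\mathcal L(u,w)=-\sum_ju_j\log w_j$, and let $|u|$ be its $\ell^1$ norm. Among probability vectors $w$, the choice $u/|u|$ minimizes $\mathcal L(u,w)$. The difference in the proposition equals $\mathcal L(P_n\phi,\widehat Q_n\phi)-\mathcal L(P_n\phi,q(Z_n))$.

Fix $i$ and a cell $c$. Let $Y_n=(\max_{n<l\le n+m}X_l-B_n)/A_n$. For $n\in I_i$ define
$$u_n=\mathbb E[\mathbf 1\{Z_n\in c\}\phi(Y_n)]=\mathbb E[\mathbf 1\{Z_n\in c\}P_n\phi],\qquad U_n=\phi(0)+\sum_{j=N_i}^n\frac{u_j}{j}.$$
Put $U_{N_i-1}=\phi(0)$, $W_n=|U_n|$ and $w_n=U_n/W_n$. Note that $|u_n|=\mathbb P(Z_n\in c)=n(W_n-W_{n-1})$.

*The deterministic forecasts.* By the minimizing property,
$$n^{-1}\mathcal L(u_n,w_n)\le\mathcal L(U_n,w_n)-\mathcal L(U_{n-1},w_{n-1}).$$
Let $q_c$ be the value of $q$ at a fixed point of $c$. Summing over $n$ and using the minimizing property once more gives
$$\sum_{n\in I_i}n^{-1}\{\mathcal L(u_n,w_n)-\mathcal L(u_n,q_c)\}\le\mathcal L(\phi(0),q_c)\le C.\tag{5}$$

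*The sampling error.* On $\{Z_n\in c\}$ we have $\widehat Q_n\phi=\widehat U_n/|\widehat U_n|$, where
$$\widehat U_n=\phi(0)+\sum_{j\ge N_i,\ j+m_j\le n}\frac{\widehat u_j}{j}$$
and $\widehat u_j$ is the mean of $M_j$ independent copies of $\mathbf 1\{Z_j\in c\}\phi(Y_j)$.

Choose $\lambda$ with $j+m_j\le\lambda j$ for all $j$. Then $M_j\ge n/(2\lambda j)$ for the indices used, and the omitted indices $j\le n$ exceed $n/\lambda$. Minkowski's inequality gives
$$\big(\mathbb E|\widehat U_n-U_n|^2\big)^{1/2}\le C\sum_{j\le n}\frac1j\sqrt{\frac jn}+\sum_{n/\lambda<j\le n}\frac1j\le C.$$
Also $\big|\widehat U_n/|\widehat U_n|-w_n\big|\le2|\widehat U_n-U_n|/W_n$, and the coordinates of both probability vectors are at least $\min\phi$. The Cauchy–Schwarz inequality therefore gives
$$\mathbb E[\mathbf 1\{Z_n\in c\}\mathcal L(P_n\phi,\widehat Q_n\phi)]\le\mathcal L(u_n,w_n)+C\sqrt{|u_n|}/W_n.\tag{6}$$
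Since $W_{N_i-1}=1$, a second application gives
$$\sum_{n\in I_i}\frac{\sqrt{|u_n|}}{nW_n}\le\sqrt{T_i}\,\Big(\sum_{n\in I_i}\frac{W_n-W_{n-1}}{W_n^2}\Big)^{1/2}\le\sqrt{T_i}.\tag{7}$$

For large $i$ there are at most $T_i^{1/4}$ cells. By (5)–(7), the averaged excess loss of AE over the rule that uses $q_c$ on each cell $c$ is $O(T_i^{-1/4})$. The diameters of the cells tend to zero in the compact space $[0,1]^{\mathbb N}$, so this rule converges uniformly to $q$. ∎

**Proof of Theorem 2**

Fix a gauge $\phi$ and $\varepsilon>0$. The loss in the definition of $\mathcal R$ equals $D_{\phi\circ g_n}(P_n\|\widehat Q_n)$, where $g_n(y)=(A_ny+B_n-b_n)/a_n$. By Lemma 3, compactness of $\mathcal O$ and (1), the random maps $g_n$ are tight in the group of increasing affine maps.

The loss is bounded by $\log(1/\min\phi)$. Lemma 5 therefore provides a gauge $\psi$ for which the expected loss is at most $\mathbb ED_\psi(P_n\|\widehat Q_n)+2\varepsilon$. It suffices to show, for every gauge (again written $\phi$), that
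$$\limsup_i\ \mathrm{Av}_i\,\mathbb ED_\phi(P_n\|\widehat Q_n)\le\tau h(F).\tag{8}$$

Take a subsequence of $i$ that attains the upper limit and along which the measures $\mu_i=\mathrm{Av}_i\,\delta_{V_{\log n}}$ converge weakly on $\mathcal O$. The limit $\mu$ is carried by $\Omega$.

For continuous $f$ on $\mathcal O$, the function $t\mapsto f(V_t)$ is bounded and uniformly continuous by Lemma 1. Hence
$$\int f\,d\mu_i=\frac1{T_i}\int_{\log N_i}^{\log N_{i+1}}f(V_t)\,dt+o(1).$$
Replacing $f$ by $f\circ S_s$ changes the integral term by $O(1/T_i)$. Thus $\mu$ is invariant.

Draw $n$ from $I_i$ with probabilities $1/(nT_i)$, independently of the data. By Skorokhod's representation and Lemma 3, $(Z_n,P_n\phi)$ converges in law to $(Z,p)$ with $v\sim\mu$. Proposition 1 now bounds the left side of (8) by $\mathbb E\,\mathrm{KL}(p\|q(Z))$, for every continuous strictly positive $q$.

The vector $\mathbb E[p\mid Z]$ lies in the compact convex set of probability vectors with coordinates at least $\min\phi$. It can be approximated in $L^1$ by continuous functions of $Z$ with values in that set. The left side of (8) is therefore at most $\mathbb E\,\mathrm{KL}(p\|\mathbb E[p\mid Z])$, and Lemma 4 completes the proof. ∎

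**Proof of Corollary 1**

Let $P$ and $Q$ be the normalized SMD and its estimate. Take a grid $y_1<\dots<y_L$ and its piecewise linear hat functions $\chi_l$, extending the two outer ones by constants. Put $\phi=(1-\delta)\chi+\delta/L$.

For $l<L$, the sum $\chi_1+\dots+\chi_l$ lies between the indicators of $(-\infty,y_l]$ and $(-\infty,y_{l+1}]$. By Pinsker's inequality,
$$Q(y_l)\le P(y_{l+1})+\eta,\qquad P(y_l)\le Q(y_{l+1})+\eta,\qquad \eta=(1-\delta)^{-1}\sqrt{D_\phi(P\|Q)/2}.$$

The laws $P$ form a tight sequence. For any $\varepsilon>0$, a sufficiently wide and fine grid therefore gives $\rho_n\le\eta+\varepsilon$. If all partial limits are continuous, the laws $P$ are asymptotically equicontinuous, and the same bound holds for the supremum norm when $n$ is large. Apply Theorem 2 and let $\varepsilon,\delta\to0$. ∎

**Proof of Theorem 3**

*The distributions.* Put $\Delta=(\log2)/h$ and fix an integer $L\ge1$. For $\xi\in\{0,1\}^{\mathbb Z}$ let $w_k=\sum_{l=0}^{L-1}2^l\xi_{k-l}$, and define
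$$V_\xi(t)=k+2^{-L}\big\{w_k+\tfrac12(t/\Delta-k)\big\},\qquad k\Delta<t\le(k+1)\Delta .$$
This function is strictly increasing, and the law $F_\xi$ of $V_\xi(\Lambda)$ has a density. An observation at level $k$ reveals the bits $\xi_{k-L+1},\dots,\xi_k$.

If $\sigma$ is the shift, then $V_\xi(t+\Delta)=V_{\sigma\xi}(t)+1$. Hence Assumption 1 holds with $a_n=1$ and $b_n=\lfloor(\log n)/\Delta\rfloor$. The partial limits are represented by functions $V_\eta(s+\cdot)$, so they are continuous laws. The flow on $\Omega(F_\xi)$ is a subsystem of a factor of the suspended shift with roof $\Delta$. Thus $F_\xi\in\mathcal F_h^c$ for every $\xi$.

Let the bits be independent and fair. Let $K_n$ and $K'$ be the indices $k$ for which $(k\Delta,(k+1)\Delta]$ contains $\max_{l\le n}\Lambda_l$ and $\max_{n<l\le n+m}\Lambda_l$, respectively. Every estimator is measurable with respect to
$$\mathcal G=\sigma(\Lambda_1,\dots,\Lambda_n;\ \xi_k,\ k\le K_n).$$
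Given $\mathcal G$, the number $w_k$ is uniform on $2^{\min\{L,(k-K_n)_+\}}$ values.

*The first bound.* The intervals $k+2^{-L}[w,w+\frac12]$, for $k\in\mathbb Z$ and integers $0\le w<2^L$, are separated by gaps. For $|k|\le L$, choose continuous functions $\chi_{k,w}$ with values in $[0,1]$ and disjoint compact supports, equal to one on the corresponding interval and zero on all the others. Add one minus their sum to obtain a partition of unity $\chi$ with $J$ members. Put $\phi=(1-\delta)\chi+\delta/J$.

Let $P=F_\xi^m(\cdot+b_n)$. For every $\mathcal G$-measurable law $Q$,
$$\mathbb E[D_\phi(P\|Q)\mid\mathcal G]\ge H(\mathbb E[P\phi\mid\mathcal G])-\mathbb E[H(P\phi)\mid\mathcal G].\tag{9}$$
Since $H$ is uniformly continuous on the simplex, replacing $\phi$ by $\chi$ changes the right side by a quantity that tends to zero with $\delta$, uniformly in $n$.

We have $P\chi_{k,w}=\mathbb P(K'=b_n+k)\mathbf 1\{w_{b_n+k}=w\}$, and the remaining coordinate of $P\chi$ is nonrandom. With $\chi$ in place of $\phi$, the expectation of the right side of (9) is therefore
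$$(\log2)\,\mathbb E\big[\min\{L,(K'-K_n)_+\};\ |K'-b_n|\le L\big].$$
The variables $K'-b_n$ and $K_n-b_n$ have bounded second moments, and their laws do not depend on $L$. As $L\to\infty$, the last expression thus tends, uniformly in $n$, to
$$(\log2)\,\mathbb E(K'-K_n)_+=(\log2)(\mathbb EK_{n+m}-\mathbb EK_n).$$

Now $\mathbb EK_n=(\log n)/\Delta+g(\log n)$ with $g$ continuous and $\Delta$-periodic, and $\log(n+m)=\log n+\tau+o(1)$. Hence
$$\mathrm{Av}_i(\mathbb EK_{n+m}-\mathbb EK_n)\to\tau/\Delta .$$
Given $\varepsilon>0$, choose $L$ large and then $\delta$ small. The averaged loss, integrated over $\xi$, then has lower limit at least $h\tau-\varepsilon$. The loss is bounded, so the reverse Fatou lemma yields a fixed $\xi$ with $\mathcal R(\widehat G,F_\xi)\ge h\tau-\varepsilon$.

*The second bound.* Take $L=1$ and $\Delta=\max\{1,(\log2)/h\}$, so that again $F_\xi\in\mathcal F_h^c$. Define $k=k(n)$ by
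$$k\Delta\le\log(m\vee n)+1<(k+1)\Delta .$$
The interval $[k\Delta,(k+1)\Delta]$ contains a unit subinterval of $[\log(m\vee n),\log(m\vee n)+2]$. For large $n$, therefore, $\pi=\mathbb P(K'=k)$ exceeds a positive constant depending only on $r\wedge1$. Moreover,
$$F_\xi^m(k+\tfrac12)=\mathbb P(K'<k)+\pi(1-\xi_k).$$

If $k\Delta\ge\log n$, then $K_n<k$ with probability at least $e^{-1}$, and on this event $\xi_k$ is fair given $\mathcal G$. The mean squared error at $k+\frac12$ is then at least $\pi^2/(4e)$.

The $\mathrm{Av}_i$-proportion of such $n$ tends to
$$\min\Big\{1,\frac{1+\log(r\vee1)}{\Delta}\Big\}\ge\min\{1,(h\wedge1)\tau\}\ge(\tau\wedge1)\min\{1,h\tau\}.$$
The reverse Fatou lemma again provides a fixed $\xi$. ∎

**Proof of Theorem 4**

Let $\beta(u)=\min\{1,u_+\}$ and $d_0=e^{-1}-e^{-\sqrt e}>0$. If $V(t+s)-V(t)\to s$ for every $s$, the corresponding $F$ is in the Gumbel MDA. All functions constructed below have this property.

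*(i)* Choose $s_1<s_2<\cdots$ with gaps at least one. Let the gaps tend to infinity so slowly that, for all large $n$, the interval $[\log n,\log m-1]$ contains some $[s_k,s_{k+1}]$. For independent fair bits $\xi_k$ put
$$V_\xi(t)=t+\sum_k\xi_k\,\beta\Big(\frac{t-s_k}{s_{k+1}-s_k}\Big).$$
Fix a large $n$ and such a $k$. With probability $e^{-1}$ all of $\Lambda_1,\dots,\Lambda_n$ are at most $\log n$, and the sample then does not depend on $\xi_k$.

Changing $\xi_k$ from 0 to 1 raises $V_\xi$ by one on $[\log m-1,\infty)$, and the slope of $V_\xi$ is at most 2. At the point where SMD was $e^{-1}$, it therefore becomes at most $e^{-\sqrt e}$. The Bayes risk is at least $d_0^2/(4e)$ for all large $n$, and the reverse Fatou lemma gives a fixed $\xi$ for which consistency fails.

*(ii)* Let $N_{i+1}\le\lambda N_i$, and suppose that $\widehat G$ is consistent in the stated sense. Starting from $V^{(0)}(t)=t$, define
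$$V^{(l)}(t)=V^{(l-1)}(t)+\beta\big((t-s_l)/l\big),\qquad s_l=\log N_{i_l}-2l.$$
The index $i_l$ is chosen below, and we require $s_l>s_{l-1}+l$ for $l\ge2$. Let $F_l$ and $\mathbb E_l$ be the corresponding law and expectation.

The density ratio $dF_l/dF_{l-1}$ equals one outside an upper tail of $F_{l-1}$-probability at most $e^{-s_l}$. On that tail it is at most $e$. Indeed, the inverse of $V^{(l)}$ lies at most one below that of $V^{(l-1)}$ and has no larger slope, while a left shift by at most one multiplies the Gumbel density by at most $e$.

For $n\in I_{i_l}$, the likelihood ratio of the sample thus has second moment at most
$$(1+e^{2-s_l})^n\le C_l:=\exp(\lambda e^{2l+2}),$$
which does not depend on $i_l$. By the Cauchy–Schwarz inequality and consistency at $F_{l-1}$, we can take $i_l$ so large that
$$\mathrm{Av}_{i_l}\mathbb E_l\|\widehat G_n-F_{l-1}^m\|\le\big(C_l\,\mathrm{Av}_{i_l}\mathbb E_{l-1}\|\widehat G_n-F_{l-1}^m\|^2\big)^{1/2}\le1/l .$$

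For large $l$ and $n\in I_{i_l}$ we have $\log m-1\ge s_l+l$. At $x=\log m+l-1$, therefore, $F_{l-1}^m(x)=e^{-1}$ and $F_l^m(x)=e^{-e}$, so $\|F_l^m-F_{l-1}^m\|\ge d_0$.

At the next step we also require $(n+m)e^{-s_{l+1}}\le1/l$ for all $n\in I_{i_l}$. The limit $V^{(\infty)}$ agrees with $V^{(l)}$ up to $s_{l+1}$. Passing from $F_l$ to $F_\infty$ thus changes the law of the sample and SMD by at most $1/l$ in total. Consequently, for large $l$,
$$\mathrm{Av}_{i_l}\mathbb E_\infty\|\widehat G_n-F_\infty^m\|\ge d_0-2/l .$$
The slope of $V^{(\infty)}$ tends to one, so $F_\infty$ is in the Gumbel MDA. This contradicts the assumed consistency. ∎
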